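\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\let\VEC\mathbf
\newcommand{\E}{\mathds{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Clearing Duration-Differentiated Markets under Uncertain Supply, With and Without a Forecast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible loads can absorb the variability of renewable generation, but their contracts are indivisible and are signed before the generation is known. We study a forward market for services that deliver 1 kW for a given duration at any times within a given window, over a horizon of $T$ slots. Finitely many consumers have arbitrary utilities for bundles of at most $m$ services. Renewable supply has an arbitrary distribution, and further energy costs $c$ day-ahead and $rc$ in real time, where $r\ge1$. Competitive equilibria need not exist, so we study the uplift: the least profit that the supplier must forgo for the market to clear with every consumer optimizing.

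If the supplier learns the supply profile after contracting but before delivery, we show that the worst-case uplift for $m\ge2$ is $mcT\sqrt{\min\{T,1+\ln r\}}$, up to a factor $O(\log^{9/2}T)$. If supply is revealed slot by slot, this bound fails. There are markets with $m=2$ and $r=1$ that need uplift $\Omega(cT^{7/6})$, although the same consumers, were they divisible, could be served efficiently without any purchase. When the delivery windows are nested and power can be time-shared within a slot, no forecast is needed: the uplift is $O(mcT\log^{5/2}T)$ for every $r$. For arbitrary windows without a forecast, we locate the exponent of $T$ only between $7/6$ and $2$.
\end{abstract}

\section{Introduction}

A power system that relies on wind and solar generation needs demand that can move in time. Many loads can do so. An electric vehicle or a pump needs a certain number of hours of power, and its owner cares little which hours they are. Nayyar, Negrete-Pincetic, Poolla and Varaiya \cite{dd} proposed to trade this flexibility through \emph{duration-differentiated} (DD) services. The consumer buys 1 kW for $h$ out of $T$ slots, and the supplier chooses the slots.

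Two results of \cite{dd} support the proposal. The first concerns operations. A supplier who observes her renewable output one slot at a time needs no more supplemental energy than one who sees it all in advance. The second concerns markets. An efficient competitive equilibrium exists if consumers share one convex or concave utility function and the supplier treats her forecast as certain. That paper ends by asking what happens when the supplier accounts for her true expected cost, and when consumers differ in their utilities and power requirements.

We take up these questions, and we also let each service have its own delivery window. Exact equilibria can then fail to exist, and the issue is how large the failure can be. It turns out that the answer depends on the supplier's information during delivery. A forecast received \emph{after all contracts have been signed} changes the order of magnitude of the subsidy needed to clear the market.

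\subsection{Prior Work}

\subsection*{Flexibility-differentiated services}
Arbitrary utilities are treated in \cite{continuum}, for a continuum of consumers and a known supply. Deadlines and arrival times are introduced in \cite{chen,mo}, and the market analysis of \cite{mo} again has a known supply and infinitesimal loads. Uncertain supply is treated in \cite{rate}, which optimizes and rounds the supplier's portfolio at given prices but does not address equilibrium. It is known that with unequal deadlines a causal scheduler cannot always match a clairvoyant one \cite{subramanian}, and a related procurement gap is called the price of causality in \cite{causality}. Our separation is of a different kind. The divisible version of our example has zero cost with or without a forecast, so the loss arises only when causality meets indivisibility.

\subsection*{Markets with indivisibilities}
The standard tool is the Shapley--Folkman lemma \cite{starr,aubin}, and uplift is a standard measure of the resulting disequilibrium in electricity markets \cite{gribik}. A recent account is given in \cite{hubner}. The worst-case bounds from that lemma grow with the number of commodities, which here is of order $T^3$. The lemma leaves that many consumers with fractional bundles, and rounding them independently costs $O(mrcT^{5/2})$.

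Our upper bounds use discrepancy theory instead. We rely on the Gram--Schmidt walk \cite{gsw}, which is a constructive form of Banaszczyk's theorem, on bit-by-bit rounding \cite{lsv}, and on the factorization approach to the discrepancy of boxes \cite{mnt}. These tools lose little when polynomially many constraints have to be preserved. Under uncertain supply, exponentially many adequacy constraints can be binding, and the contracts must be chosen before one knows which.

\subsection{Main Contributions}

Our first group of results, in Sections \ref{sec:adequacy} and \ref{sec:oracle}, concerns a supplier who sees the supply profile before delivery. We show that fractional contracts can be rounded, without any knowledge of the supply, so that each profile that was adequate before rounding needs only a polylogarithmic number of extra kilowatts on average. The main step is a sandwich lemma for the adequacy constraints. Together with a matching example, this determines the worst-case uplift up to logarithmic factors in $T$, for all $m\ge2$ and $r\ge1$. The bound depends neither on the number of consumers nor on the number of supply scenarios.

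Our second group, in Section \ref{sec:runtime}, concerns a supplier who learns the supply as it arrives. We construct a market with $m\ge2$ whose uplift per slot grows like $T^{1/6}$ even when $r=1$. We then show that nested windows, which include the common window of \cite{dd}, bring the uplift per slot back to a polylogarithm for every $r$. Section \ref{sec:conclusions} lists what remains open. Proofs are given in the Appendix.

\subsection*{Notation}
We write $[T]=\{1,\ldots,T\}$ and $\Lambda=1+\lceil\log_2T\rceil$. Intervals are intervals of integers. For a profile $\VEC p$ and a set $X$ of slots, $p(X)=\sum_{t\in X}p_t$. The inner product is $\ip{\cdot}{\cdot}$, and $u^+=\max(u,0)$. The letter $C$ denotes a positive absolute constant that may change from line to line.

\section{Problem Statement}

\subsection{Services and the supplier's cost}
A \emph{service} $i$ has a window $W_i=[a_i,b_i]\subseteq[T]$ and an integer duration $1\le h_i\le|W_i|$. Its \emph{laxity} $\ell_i=|W_i|-h_i$ is the number of slots that may be skipped. We identify $i$ with $(a_i,b_i,\ell_i)$. A \emph{schedule} for $i$ is a vector $x_i\in[0,1]^T$ that vanishes outside $W_i$ and sums to $h_i$. Fractional entries represent time-sharing within a slot. The market lists a set $\cS$ of services, and a \emph{portfolio} is a vector $\VEC n\in\mathbb R_+^{\cS}$.

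The free renewable supply is a non-negative random vector $\VEC R=(R_1,\ldots,R_T)$ with any distribution. Energy costs $c^{da}>0$ day-ahead and $c^{rt}=rc^{da}$ in real time, with $r\ge1$. Following \cite{dd}, the expected cost of a portfolio is
\begin{equation}\label{eq:J}
J(\VEC n)=\min_{\VEC y\ge0,\;x}\ c^{da}\sum_ty_t+c^{rt}\,\E\sum_t\Big(\sum_in_ix_i(t)-R_t-y_t\Big)^+ .
\end{equation}
The day-ahead purchase $\VEC y$ is deterministic. For the schedules we use the two information patterns of \cite{dd}. Under \emph{oracle information}, $x_i(t)$ may depend on all of $\VEC R$. Under \emph{run-time information}, it may depend only on $R_1,\ldots,R_t$. In both cases the minimum is attained, by weak compactness of the set of policies. The function $J$ is finite and non-decreasing, and it is convex, as one sees by using the variables $n_ix_i$.

\subsection{The forward market}
There are $N$ consumers. Consumer $k$ buys a \emph{bundle} $\VEC q_k\in\mathbb Z_+^{\cS}$ of at most $m$ services and has an arbitrary real utility $U_k(\VEC q_k)$. Bundles cover unequal power requirements, since a rate-constrained load of up to $m$ kW is a bundle of unit services \cite[Thm.~8]{dd}. All trade takes place before anything is learned about $\VEC R$. The welfare of an allocation is $\sum_kU_k(\VEC q_k)-J(\sum_k\VEC q_k)$, and its maximum is denoted by $\mathrm{OPT}$.

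\begin{definition}[Uplift]
Prices $\pi\in\mathbb R^{\cS}$, bundles $\VEC q_k$ and a portfolio $\VEC n$ form an \emph{$\eps$-equilibrium} if
\begin{itemize}
\item[(i)] each $\VEC q_k$ maximizes $U_k(\VEC q)-\ip{\pi}{\VEC q}$;
\item[(ii)] $\ip{\pi}{\VEC n}-J(\VEC n)\ge\ip{\pi}{\VEC n'}-J(\VEC n')-\eps$ for every integer portfolio $\VEC n'$;
\item[(iii)] $\VEC n=\sum_k\VEC q_k$.
\end{itemize}
The \emph{uplift} $\eps^*$ of the market is the infimum of the $\eps$ for which an $\eps$-equilibrium exists.
\end{definition}

A $0$-equilibrium is a competitive equilibrium. Adding (i) and (ii) shows that every $\eps$-equilibrium has welfare at least $\mathrm{OPT}-\eps$, so the uplift also controls efficiency.

A \emph{lottery} for a consumer is a probability distribution on her bundles. Given one lottery per consumer, let $\bar{\VEC n}$ be the mean of $\sum_k\VEC q_k$. A \emph{rounding} is a joint distribution of $(\VEC q_1,\ldots,\VEC q_N)$ that has these lotteries as its marginals. It produces a random portfolio $\VEC n=\sum_k\VEC q_k$. The following lemma is the usual convexification argument \cite{starr,gribik}.

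\begin{lemma}\label{lem:convexify}
Fix either information pattern.
\begin{itemize}
\item[(a)] If every choice of lotteries has a rounding with $\E J(\VEC n)\le J(\bar{\VEC n})+\eps$, then an $\eps$-equilibrium exists.
\item[(b)] For any lotteries and any random integer portfolio $\VEC n'$ with mean $\bar{\VEC n}$,
\[\eps^*\ge\sum_k\E U_k(\VEC q_k)-\E J(\VEC n')-\mathrm{OPT}.\]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app:convexify}.\end{proof}

\begin{example}\label{ex:two}
Let $T$ be even, $m=1$, all windows equal to $[T]$, and $R_t=1$ for all $t$. One consumer values duration $T$ at $\frac34c^{da}T$. Another values any duration of at least $T/2$ at $\frac12c^{da}T$. All other durations are worthless to them. Serving both costs $\frac12c^{da}T$, so $\mathrm{OPT}=\frac34c^{da}T$. Now give the first consumer her service with probability $1/2$, and always give the second duration $T/2$. The same mean results from producing, with equal probability, one full or two half services, at zero cost. Hence $\eps^*\ge c^{da}T/8$.
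\end{example}

Thus heterogeneity alone can destroy equilibrium, and $c^{da}T$, the cost of one kilowatt over the horizon, is the natural unit of uplift.

\begin{problem}
How large can the uplift be under oracle information, over all menus, utilities and supply distributions?
\end{problem}

\begin{problem}
Is the answer the same under run-time information? If not, which menus keep the uplift small?
\end{problem}

\section{Adequacy Results}\label{sec:adequacy}

\subsection{Adequacy conditions}
A profile $\VEC p\ge0$ is \emph{adequate} for $\VEC n$ if there are schedules with $\sum_in_ix_i\le\VEC p$. For $X\subseteq[T]$ let
\[f_X(i)=\big(|X\cap W_i|-\ell_i\big)^+ ,\]
which is the least energy that service $i$ must draw from $X$. By the max-flow min-cut theorem \cite{gale,horn}, $\VEC p$ is adequate for $\VEC n$ if and only if $\ip{\VEC n}{f_X}\le p(X)$ for all $X$. The least constant power that must be added to $\VEC p$ to make it adequate is therefore
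\begin{equation}\label{eq:kappa}
\kappa(\VEC p,\VEC n)=\max_{X\ne\emptyset}\frac{\big(\ip{\VEC n}{f_X}-p(X)\big)^+}{|X|}.
\end{equation}
For a common window, $f_X$ depends only on $|X|$, and one recovers the $T$ majorization inequalities of \cite{dd}. For general windows there are $2^T$ different functions $f_X$.

\subsection{A sandwich for the adequacy constraints}
Fix an ordering of the slots. The \emph{greedy schedule} of service $i$ skips the $\ell_i$ slots of $W_i$ that come first in the ordering and uses the set $S_i$ of remaining slots. Clearly $f_X(i)\le|X\cap S_i|$. We show that between these two functions there is always one of low complexity.

\begin{definition}[Ramp]
A \emph{ramp} is a function of $a,b\in[T]$ and $\ell\ge0$ of the form
\[g(a,b,\ell)=\ind_{\{a\in I\}}\ind_{\{b\in I'\}}\big(B(b)-A(a)-\ell\big)^+,\]
where $I,I'\subseteq[T]$ are intervals and $A,B$ are non-decreasing. Its \emph{height} $H(g)$ is its maximum value.
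\end{definition}

\begin{lemma}[Sandwich]\label{lem:sandwich}
For every ordering of the slots there is a family $\cG$ of at most $CT^7$ ramps with the following property. For every $X\subseteq[T]$ there is a linear combination $\varphi=\sum_{g\in\cG}\alpha_gg$ such that
\[f_X(i)\le\varphi(i)\le|X\cap S_i|\quad\text{for all services }i,\qquad\sum_g|\alpha_g|H(g)\le C\Lambda|X|.\]
\end{lemma}
\begin{proof}See Appendix \ref{app:sandwich}.\end{proof}

The idea is as follows. On a window where $X$ resembles an initial segment of the ordering, $X$ has a short description. On a window where it does not, the greedy schedule leaves room to approximate $f_X$ near its kink. The proof balances these two effects at every scale.

\subsection{Rounding without knowing the supply}

\begin{theorem}[\sc Rounding]\label{thm:rounding}
Every choice of lotteries has a rounding, depending on the lotteries alone, with the following properties.
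\begin{itemize}
\item[(a)] Let $r\ge1$ and $\kappa_0=Cm\Lambda^4\sqrt{\Lambda+\ln r}$. For every profile $\VEC p$ adequate for $\bar{\VEC n}$,
\[\E\big(\kappa(\VEC p,\VEC n)-\kappa_0\big)^+\le\kappa_0/r.\]
\item[(b)] $\E\sup_{\VEC p}\kappa(\VEC p,\VEC n)\le Cm\Lambda^3\sqrt T$, where $\VEC p$ ranges over all profiles adequate for $\bar{\VEC n}$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:rounding}.\end{proof}

In part (a) the profile is arbitrary but does not depend on the outcome of the rounding. In part (b) it may. The next section shows that this difference is real.

\section{Forward market with oracle information}\label{sec:oracle}

We can now answer Problem 1.

\begin{theorem}[\sc Uplift with a Forecast]\label{thm:oracle}
Assume oracle information, and let $K=\min\{T,1+\ln r\}$.
\begin{itemize}
\item[(a)] For every menu, all utilities and every supply distribution, there is an $\eps$-equilibrium with
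\[\eps\le C\,m\,c^{da}\,T\sqrt K\,\Lambda^{9/2}.\]
\item[(b)] For all $T\ge5$, $m\ge2$ and $r\ge1$, there is a market with $\eps^*\ge m\,c^{da}\,T\sqrt K/C$. This lower bound also holds under run-time information.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:oracle}.\end{proof}

When $r$ is at most polynomial in $T$, the uplift is the cost of supplying polylogarithmically many consumers, however many take part in the market. As real-time energy becomes prohibitive, the supplier must cover every scenario in advance. In the worst case the uplift then rises to the cost of about $\sqrt T$ consumers.

\begin{remark}\label{rem:integer}
In \cite{dd}, supply and purchases are integers and loads are either on or off. For an integer portfolio, these restrictions raise the oracle cost by at most $c^{da}T$: round $\VEC y$ up and use the integrality of maximum flows. So Theorem \ref{thm:oracle}(a) holds in that model too. For a common window, the oracle and run-time costs agree \cite[Thm.~3]{dd}, and the theorem applies to the cost function in the closing question of \cite{dd}.
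\end{remark}

\section{Forward market with run-time information}\label{sec:runtime}

\subsection{Run-time vs oracle information}
The answer to the first part of Problem 2 is negative.

\begin{theorem}[\sc Uplift without a Forecast]\label{thm:separation}
Assume run-time information. For all $T\ge18$, $m\ge2$ and $r\ge1$, there is a market with
\[\eps^*\ge m\,c^{da}\,T^{7/6}/C.\]
If its consumers are made divisible, by allowing lotteries and charging the cost $J(\bar{\VEC n})$, this market has a welfare-maximizing allocation of zero cost.
\end{theorem}
\begin{proof}See Appendix \ref{app:separation}.\end{proof}

With $r=1$, the same market has uplift $O(mc^{da}T\Lambda^{9/2})$ under oracle information.

The example needs just one piece of news during delivery. Each load spends part of its laxity in the morning and keeps the rest. At noon, each of about $T^{2/3}$ groups of loads learns how many scarce slots lie before its deadlines. Indivisibility leaves every group with slightly too much or too little laxity in reserve. These errors would largely cancel if they could be pooled, but the right way to pool them depends on the news, which arrives too late.

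\subsection{Nested windows}
A \emph{chain} is a family of windows totally ordered by inclusion. We say that a menu has \emph{overlap at most $\nu$} if its windows can be partitioned into chains so that each slot lies in the largest window of at most $\nu$ chains. A menu with a common window, a common arrival time or a common deadline has $\nu=1$. Any menu has overlap at most its number of distinct arrival times, and hence at most $T$.

\begin{theorem}[\sc Nested Windows]\label{thm:nested}
Assume run-time information and a menu of overlap at most $\nu$. For all utilities, every supply distribution and every $r\ge1$, there is an $\eps$-equilibrium with
\[\eps\le C\,\nu\,m\,c^{da}\,T\,\Lambda^{5/2}.\]
\end{theorem}
\begin{proof}See Appendix \ref{app:nested}.\end{proof}

For $\nu=1$, the dependence on $T$ is optimal up to logarithms, by Example \ref{ex:two}.

\begin{remark}
These results bear on product design. A menu may differentiate services by duration and deadline, or by duration and arrival time, and keep the uplift per slot polylogarithmic, whatever the real-time price and with no forecast. Differentiating by all three can make it polynomial, either because real-time energy is very expensive (Theorem \ref{thm:oracle}) or because no forecast is available (Theorem \ref{thm:separation}).
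\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

We studied the forward market for DD services with the supplier's expected cost and with heterogeneous indivisible consumers. Under oracle information we determined the worst-case uplift up to logarithmic factors, for $m\ge2$. Under run-time information we showed that it can be polynomially larger, and that nested windows prevent this.

Several questions remain. For arbitrary windows, run-time information and bounded $r$, our bounds on $\eps^*/(mc^{da})$ are of order $T^{7/6}$ and $T^2\Lambda^{5/2}$, and we do not know the true exponent. The lower bounds in Theorems \ref{thm:oracle} and \ref{thm:separation} use consumers who want at least two units, and we do not know whether they hold for $m=1$. Finally, our constants are large. The results describe orders of growth, and useful numerical guarantees for a horizon of one day would need sharper estimates.

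\appendices

\section{Preliminary Discrepancy Based Results}

We use two published facts.

\emph{Gram--Schmidt walk} \cite[Thm.~1.3]{gsw}. For vectors $v_1,\ldots,v_n$ of Euclidean norm at most 1, there are random signs $\chi_j\in\{\pm1\}$ with $\E\exp\ip{\theta}{\sum_j\chi_jv_j}\le\exp(20\|\theta\|^2)$ for all $\theta$. Multiplying all signs by one independent fair sign, we may assume $\E\chi_j=0$.

\emph{Bonami's lemma} \cite[Ch.~9]{odonnell}. A polynomial $Z$ of degree at most $d$ in independent fair bits satisfies $\E Z^4\le9^d(\E Z^2)^2$. By H\"older's inequality,
\begin{equation}\label{eq:bonami}
\E|Z|\ge3^{-d}(\E Z^2)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:walk}
Fix lotteries and a map $\Phi$ from $\cS$ to a Euclidean space with $\|\Phi(i)\|\le D$. There is a rounding whose error $\xi=\VEC n-\bar{\VEC n}$ has the following property. Let $\cG$ be any finite non-empty family of functions $g(i)=\ip{\theta_g}{\Phi(i)}$ with $\|\theta_g\|\le D'$, and put $s=11mDD'$. Then for all $r\ge1$,
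\begin{equation}\label{eq:tail}
\E\Big(\max_{g\in\cG}|\ip{\xi}{g}|-s\sqrt{\ln(2r|\cG|)}\Big)^+\le s/r.
\end{equation}
\end{lemma}

\begin{proof}
We round bit by bit, as in \cite{lsv}. Put $\Phi(\VEC q)=\sum_iq_i\Phi(i)$, so $\|\Phi(\VEC q)\|\le mD$ for a bundle $\VEC q$. Suppose first that all probabilities are multiples of $2^{-j}$, with $j\ge1$. Each consumer has an even number of bundles whose probability is an odd multiple of $2^{-j}$. Pair them up. Apply the Gram--Schmidt walk, after scaling, to the vectors $2^{-j}(\Phi(\VEC q)-\Phi(\VEC q'))$ of all pairs of all consumers. In each pair, move probability $2^{-j}$ from one bundle to the other as the sign directs. All probabilities are now multiples of $2^{-(j-1)}$, and their expectations are unchanged.

Repeating this down to $j=1$ gives a rounding. Multiplying the conditional bounds of the successive stages gives
\[\E\exp\ip{\theta}{\Phi(\xi)}\le\exp\Big(20\|\theta\|^2\sum_{j\ge1}(2^{1-j}mD)^2\Big)\le\exp(27m^2D^2\|\theta\|^2).\]
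General lotteries are limits of such lotteries. There are finitely many allocations, so a subsequence of the roundings converges, and the bound passes to the limit.

By Chernoff's bound and a union bound, the maximum in \eqref{eq:tail} exceeds $u$ with probability at most $2|\cG|e^{-u^2/s^2}$. Integrating over $u\ge s\sqrt{\ln(2r|\cG|)}$ gives \eqref{eq:tail}.
\end{proof}

Let $T'=2^{\Lambda-1}\ge T$. The \emph{Haar system} on $[T']$ consists of the constant 1 and, for each dyadic interval of length at least 2, the function equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. It splits into $\Lambda$ levels, and the supports within a level partition $[T']$. Every function $u$ equals $\sum_\psi c_\psi(u)\psi$, where $c_\psi(u)$ is the average of $u\psi$ over the support of $\psi$.

Put $k_\psi(t)=c_\psi(\ind_{[1,t]})$. This number lies in $[0,1]$ and is zero unless $t$ is in the support of $\psi$. With $\Delta u(t)=u(t)-u(t+1)$ and $u(T'+1)=0$, we therefore have
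\begin{equation}\label{eq:haar}
c_\psi(u)=\sum_tk_\psi(t)\Delta u(t),\qquad\sum_{\psi\text{ in one level}}k_\psi(t)\le1.
\end{equation}

\begin{lemma}\label{lem:haar}
There is a map $\Phi$ with $\|\Phi(i)\|=\Lambda^{3/2}$ such that every ramp $g$ can be written as $g(i)=\ip{\theta_g}{\Phi(i)}$ with $\|\theta_g\|\le2\Lambda^{3/2}H(g)$.
\end{lemma}

\begin{proof}
Let $\Phi(i)$ list the products $\psi_1(a_i)\psi_2(b_i)\psi_3(\ell_i+1)$ over all triples of Haar functions. Exactly $\Lambda^3$ entries are $\pm1$ and the rest vanish. Regard $g$ as a function of $(a,b,\ell+1)\in[T']^3$ that is zero outside this cube. Let $\theta_g=(c_{\psi_1\psi_2\psi_3})$ be its vector of coefficients, and write $H=H(g)$. We claim that
\begin{equation}\label{eq:variation}
\sum_a\max_{b,\ell}|\Delta_ag|\le2H,\qquad\max_a\sum_{b,\ell}|\Delta_b\Delta_\ell g|\le2H .
\end{equation}

Let $b^*=\max I'$. For $a\in I$, convexity of $u\mapsto u^+$ gives $0\le\Delta_ag(a,b,\ell)\le\Delta_ag(a,b^*,0)$, and the right side sums over $I$ to $H$. The only other non-zero term is the jump just before $I$, which is at most $H$. This proves the first bound.

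Next, $\Delta_\ell g$ is non-negative, non-decreasing in $b$ on $I'$, and zero off $I'$. So $\sum_b|\Delta_b\Delta_\ell g|\le2\Delta_\ell g(a,b^*,\ell)$, and the right side sums over $\ell$ to at most $2H$. This proves the second bound.

Now fix a level in each coordinate. By \eqref{eq:haar} and the first bound in \eqref{eq:variation}, $\sum_{\psi_1}\max_{\psi_2,\psi_3}|c_{\psi_1\psi_2\psi_3}|\le2H$. By \eqref{eq:haar} and the second bound, $\sum_{\psi_2,\psi_3}|c_{\psi_1\psi_2\psi_3}|\le2H$ for each $\psi_1$. Hence the squared coefficients at these levels sum to at most $4H^2$. There are $\Lambda^3$ choices of levels.
\end{proof}

\section{Proof of Lemma \ref{lem:convexify}}\label{app:convexify}

\emph{Part (a).} Extend $J$ to $\mathbb R^{\cS}$ by $J(\VEC n)=J(\VEC n^+)$, which keeps it convex. Choose lotteries that maximize the concave function $\sum_k\E U_k(\VEC q_k)-J(\bar{\VEC n})$. The optimality condition provides a subgradient $\pi$ of $J$ at $\bar{\VEC n}$ such that the lotteries maximize $\sum_k\E[U_k(\VEC q_k)-\ip{\pi}{\VEC q_k}]$. So every bundle in the support of a lottery satisfies (i). As $\pi$ is a subgradient, no portfolio earns more than $\ip{\pi}{\bar{\VEC n}}-J(\bar{\VEC n})$. The expected profit of the rounded portfolio is at least this amount minus $\eps$. Hence some outcome of the rounding satisfies (ii).

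\emph{Part (b).} In an $\eps$-equilibrium, average (i) over the lotteries and (ii) over $\VEC n'$, and add. The payments cancel, so the equilibrium welfare is at least $\sum_k\E U_k-\E J(\VEC n')-\eps$. It is also at most $\mathrm{OPT}$. \hfill$\square$

\smallskip
Both lower bounds use the following case of part (b). Put $M=\lfloor m/2\rfloor\ge m/3$, and let $v\in\mathbb R_+^{\cS}$. In the \emph{all-or-nothing market} with values $v$, there is one consumer for each service $i$. Her utility is $2Mv_i$ if her bundle contains at least $2M$ units of $i$, and zero otherwise. Since $J$ is non-decreasing, $\mathrm{OPT}$ is attained at a portfolio $M(\VEC 1+\xi)$ with $\xi\in\{\pm1\}^{\cS}$. Serve each consumer with probability $1/2$ and take $\VEC n'=M\VEC 1$. If $J(M\VEC 1)=0$, then part (b) gives
\begin{equation}\label{eq:lower}
\eps^*\ge\min_{\xi\in\{\pm1\}^{\cS}}\Big[J\big(M(\VEC 1+\xi)\big)-M\ip{\xi}{v}\Big].
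\end{equation}

\section{Proof of Lemma \ref{lem:sandwich}}\label{app:sandwich}

Let $Y_k$ be the set of the first $k$ slots in the ordering, for $0\le k\le T$. Let $\cG$ consist of the non-zero ramps with arbitrary intervals $I,I'$ and with
\[A(a)=|Y_k\cap[1,a-1]|,\qquad B(b)=|Y_{k'}\cap[1,b]|+z,\]
where $0\le k,k'\le T$ and $z$ is an integer with $|z|\le3T$. Then $|\cG|\le CT^7$.

Fix $X$. For a set $E$ of slots define
\[\delta(E)=\min_k|(X\triangle Y_k)\cap E| .\]
This function is superadditive on disjoint sets, and hence monotone. It vanishes on single slots and satisfies $\delta(E)\le\min\{|X\cap E|,|E|/2\}$.

\emph{Step 1: the available room.} For a service $i$ put $u=|X\cap W_i|-\ell_i$, so that $f_X(i)=u^+$. Let $\alpha=|X\cap S_i|$ and $\beta=|(W_i\setminus S_i)\setminus X|$. Then $u=\alpha-\beta$. Also $W_i\setminus S_i=W_i\cap Y_k$ for some $k$, so $\alpha+\beta\ge\delta(W_i)$. Since $\alpha=u^++\frac12(\alpha+\beta-|u|)$,
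\begin{equation}\label{eq:room}
|X\cap S_i|\ge u^++\tfrac12\big(\delta(W_i)-|u|\big)^+ .
\end{equation}

\emph{Step 2: partitions of time.} Let $\cP_{-1}$ be the partition of $[T]$ into single slots. For $j\ge0$, form $\cP_j$ by scanning the blocks of $\cP_{j-1}$ from left to right, and merging them for as long as the merged block has $\delta<2^j$. Every block of $\cP_j$ has $\delta<2^j$, and the union of two adjacent blocks has $\delta\ge2^j$. By superadditivity, a block of $\cP_{j+1}$ contains at most three blocks of $\cP_j$. The partition $\cP_{\Lambda-1}$ has a single block.

\emph{Step 3: cells of services.} The \emph{scale} of a window is the largest $j\ge0$ such that it meets at least 38 blocks of $\cP_j$, or 0 if there is no such $j$. A window $W$ of scale $j$ meets at most 37 blocks of $\cP_{j+1}$, and so at most 111 blocks of $\cP_j$. If $j\ge1$, it contains 36 consecutive whole blocks of $\cP_j$, so
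\begin{equation}\label{eq:far}
\delta(W)\ge9w,\qquad\text{where }w=2^{j+1}.
\end{equation}

Whether $[a,b]$ has scale $j$ depends only on the blocks $I,I'\in\cP_j$ that contain $a$ and $b$. The services are therefore partitioned into \emph{cells} $(j,I,I')$, each consisting of all services with $a\in I$ and $b\in I'$. Let $\widehat W=[\min I,\max I']$ be the largest window of a cell. At each scale, a slot lies in $\widehat W$ for at most $111^2$ cells. Hence
\begin{equation}\label{eq:overlap}
\sum_{\text{cells}}|X\cap\widehat W|\le111^2\Lambda|X| .
\end{equation}

\emph{Step 4: the function on one cell.} Let $Y$ and $Y'$ be initial segments attaining $\delta(I)$ and $\delta(I')$. Put $e=\ind_X-\ind_Y$ and $e'=\ind_X-\ind_{Y'}$. For $a\in I$ and $b\in I'$,
\begin{equation}\label{eq:uv}
u=v+\sum_{t\in I'}e'(t)\ind_{\{b\ge t\}}-\sum_{t\in I}e(t)\ind_{\{a>t\}},
\end{equation}
where $v=|Y'\cap[1,b]|-|Y\cap[1,a-1]|+z-\ell$. The integer $z$ depends only on the cell, and $|z|\le2T$. The two sums have $\delta(I)+\delta(I')$ non-zero terms in total.

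If $j=0$, there are no such terms, and we take $\varphi=v^+=u^+$ on the cell. If $j\ge1$, there are at most $w$ terms, so $|u-v|\le w$. On the cell we then take
\begin{equation}\label{eq:phi}
\varphi=\tfrac12(v+3w)^++\tfrac12(v-3w)^++\chi\cdot(u-v),\qquad\chi=\frac{(v+w)^+-(v-w)^+}{2w}\in[0,1].
\end{equation}
The first two terms add up to $v^++\frac12(3w-|v|)^+$. Thus
\[\varphi-u^+=\tfrac12(3w-|v|)^++\big[v^++\chi\cdot(u-v)-u^+\big].\]
If $|v|\ge w$, the bracket vanishes. If $|v|<w$, the first term is at least $w$. The bracket is then at most $w$ in absolute value, because $u^+-v^+$ is $u-v$ times a number in $[0,1]$. So $0\le\varphi-u^+\le5w/2$ always, and $\varphi=u^+$ unless $|v|<3w$. In that last case $|u|<4w$, and \eqref{eq:room} and \eqref{eq:far} give $|X\cap S_i|\ge u^++5w/2$. Hence $f_X(i)\le\varphi(i)\le|X\cap S_i|$ on the cell.

\emph{Step 5: the total weight.} Substitute \eqref{eq:uv} for $u-v$ in \eqref{eq:phi}, and multiply by $\ind_{\{a\in I\}}\ind_{\{b\in I'\}}$. The indicators in \eqref{eq:uv} only shorten $I$ or $I'$. By \eqref{eq:far}, $w\le|X\cap\widehat W|/9\le T/9$. So the result is a combination of ramps from $\cG$ that vanish outside the cell. The absolute values of the coefficients sum to at most $1+w\cdot2/(2w)=2$. Since $v+3w\le u+4w$, each ramp has height at most $|X\cap\widehat W|+4w\le2|X\cap\widehat W|$. The same bounds hold for $j=0$. Summing over the cells and using \eqref{eq:overlap} completes the proof. \hfill$\square$

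\section{Proof of Theorem \ref{thm:rounding}}\label{app:rounding}

Take the rounding of Lemma \ref{lem:walk} for the map $\Phi$ of Lemma \ref{lem:haar}. Then \eqref{eq:tail} holds with $s=22m\Lambda^3$ for every finite family of normalized ramps $g/H(g)$.

\emph{Part (a).} Consider first a \emph{greedy profile} $\VEC p=\sum_i\bar n_i\ind_{S_i}$ for some ordering. Let $\cG$ be the family given by Lemma \ref{lem:sandwich}, and put $\Xi=\max_{g\in\cG}|\ip{\xi}{g}|/H(g)$. Since $\VEC n$ and $\bar{\VEC n}$ are non-negative, every $X$ satisfies
\[\ip{\VEC n}{f_X}\le\ip{\VEC n}{\varphi}=\ip{\bar{\VEC n}}{\varphi}+\ip{\xi}{\varphi}\le p(X)+C\Lambda|X|\,\Xi .\]
So $\kappa(\VEC p,\VEC n)\le C\Lambda\Xi$. The claim for $\VEC p$ follows from \eqref{eq:tail}, because $\ln(2|\cG|)\le C\Lambda$.

The profiles $\sum_i\bar n_ix_i$ form a polytope. Each vertex is the unique minimizer of a linear function with distinct coefficients, and so is the greedy profile for the ordering by decreasing coefficient. Hence every profile adequate for $\bar{\VEC n}$ dominates a convex combination of greedy profiles. By \eqref{eq:kappa}, $(\kappa(\VEC p,\VEC n)-\kappa_0)^+$ is convex and non-increasing in $\VEC p$. This proves (a) in general.

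\emph{Part (b).} Each $f_X$ is a ramp of height $|X|$. If $\VEC p$ is adequate for $\bar{\VEC n}$, then $\kappa(\VEC p,\VEC n)\le\max_{X\neq\emptyset}|\ip{\xi}{f_X}|/|X|$. Apply \eqref{eq:tail} with $r=1$ to these $2^T-1$ functions. \hfill$\square$

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\emph{Part (a).} Fix lotteries, and round them by Theorem \ref{thm:rounding}, independently of $\VEC R$. Let $(\VEC y,x)$ attain $J(\bar{\VEC n})$, and put $\VEC p(\VEC R)=\sum_i\bar n_ix_i$. To serve $\VEC n$, buy $y_t+\kappa_0$ day-ahead in each slot. In real time, buy what was bought for $\bar{\VEC n}$, and a further $(\kappa(\VEC p(\VEC R),\VEC n)-\kappa_0)^+$ in each slot. The resulting supply is adequate for $\VEC n$, so an oracle schedule exists. By Theorem \ref{thm:rounding}(a), applied to each value of $\VEC R$,
\[\E J(\VEC n)-J(\bar{\VEC n})\le c^{da}T\kappa_0+c^{rt}T\kappa_0/r=2c^{da}T\kappa_0 .\]
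Alternatively, add $\sup_{\VEC p}\kappa(\VEC p,\VEC n)$ to the day-ahead purchase in each slot. By Theorem \ref{thm:rounding}(b), this costs at most $Cmc^{da}T^{3/2}\Lambda^3$ on average. Take the better of the two bounds, note that $\Lambda+\ln r\le\Lambda(1+\ln r)$, and apply Lemma \ref{lem:convexify}(a).

\emph{Part (b).} Put
\[L=\min\big\{\lfloor(T-1)/4\rfloor,\ 1+\lfloor\log_4r\rfloor\big\},\qquad D=\lfloor(T-1)/(4L)\rfloor .\]
Then $4^L\le4r$, $L\ge K/8$ and $DL\ge T/10$. Starting at slot 2, lay out $2L$ consecutive pairs of blocks, each block having $D$ slots.

A scenario is a uniformly random $(\sigma,\tau)\in\{0,1\}^L\times\{0,1\}^L$. It defines a set $X$ made of one block from each pair. For $\alpha,\beta\in[L]$, the set $X$ contains the second block of pair $\alpha$ exactly when $\sigma_\alpha=1$, and the first block of pair $L+\beta$ exactly when $\tau_\beta=1$.

There is one service for each $(\alpha,\beta)$. Its window runs from the second block of pair $\alpha$ through the first block of pair $L+\beta$, and its laxity is $D(L-\alpha+\beta)$. Thus
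\[f_X(\alpha,\beta)=D(\sigma_\alpha+\tau_\beta-1)^+=D\sigma_\alpha\tau_\beta .\]
In each scenario, give every service an on/off schedule that uses exactly $f_X$ slots of $X$. Let $R_2,\ldots,R_T$ be the resulting consumption of the portfolio $M\VEC 1$, and let $R_1$ be an integer that encodes the scenario. Then $J(M\VEC 1)=0$ under both information patterns. Take the all-or-nothing market with $v_i=c^{da}D/16$.

Fix signs $\xi$, and let $V=\max_{\sigma,\tau}\sum_{\alpha,\beta}\xi_{\alpha\beta}\sigma_\alpha\tau_\beta$. In the maximizing scenario, the portfolio $M(\VEC 1+\xi)$ needs $MDV$ more energy on $X$ than $\VEC R$ provides. That scenario has probability $4^{-L}$, and $4^{-L}c^{rt}\ge c^{da}/4$. However the missing energy is divided between day-ahead and real-time purchases, it follows that $J(M(\VEC 1+\xi))\ge c^{da}MDV/4$.

Choosing $\sigma$ at random and then $\tau$ optimally, and using \eqref{eq:bonami}, we get
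\[V\ge\sum_\beta\E\Big(\sum_\alpha\xi_{\alpha\beta}\sigma_\alpha\Big)^+=\frac14\sum_{\alpha,\beta}\xi_{\alpha\beta}+\frac12\sum_\beta\E\Big|\sum_\alpha\xi_{\alpha\beta}\sigma_\alpha\Big|\ge\frac14\sum_{\alpha,\beta}\xi_{\alpha\beta}+\frac{L^{3/2}}{12}.\]
Now \eqref{eq:lower} gives $\eps^*\ge c^{da}MDL^{3/2}/48$, which is the claim. \hfill$\square$

\section{Proof of Theorem \ref{thm:separation}}\label{app:separation}

Call a bounded non-negative process $\lambda$ a \emph{price process} if $\lambda_t$ depends only on $R_1,\ldots,R_t$. Let $P_\lambda(i)$ be the minimum of $\E\sum_t\lambda_tx_i(t)$ over run-time schedules for $i$. If $\lambda_t\le c^{da}$, then $c^{da}y_t+c^{rt}(u-y_t)^+\ge\lambda_tu$ for all real $u$ and all $y_t\ge0$. So every price process bounded by $c^{da}$ satisfies
\begin{equation}\label{eq:weak}
J(\VEC n)\ge\ip{\VEC n}{P_\lambda}-\E\sum_t\lambda_tR_t .
\end{equation}
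We construct one set of schedules that is optimal for many price processes, and then choose the process to suit the allocation.

\emph{Step 1: slots and prices.} Let $L$ be the largest odd integer with $8L^3+6L+4\le T$. Choose the unit of money so that $c^{da}=9L$. Take independent fair bits $\sigma_\alpha$, $\tau_{\gamma\beta}$, $\rho_j\in\{0,1\}$ and independent fair signs $d_\gamma$, where
\[\alpha\in[L^3],\qquad\gamma\in[L^2],\qquad\beta\in[L],\qquad j\in[2L].\]
We call $(\sigma,\tau,\rho)$ the \emph{early bits}, and write $\E_d$ for expectation conditional on them. Put $z(k)=L+1+\rho_1+\cdots+\rho_k$ for $0\le k\le2L$. Let $s_\gamma\in\{\pm1\}$ be functions of the early bits, to be chosen later, and let $\omega=\operatorname{sgn}\sum_\gamma s_\gamma d_\gamma$. Since $L^2$ is odd, $\omega=\pm1$.

A slot is \emph{dear} if its price is $9L$ and \emph{free} if its price is 0. In chronological order, the slots and their prices $\lambda_t$ are as follows.
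\begin{enumerate}
\item One free slot.
\item $L^3$ pairs of slots, each with one dear and one free slot. The second slot of pair $\alpha$ is dear exactly when $\sigma_\alpha=1$.
\item $2L$ \emph{morning} slots. The $j$th is free if $\rho_j=1$, and has price $9L-z(j)-\frac12$ otherwise.
\item One free slot, called \emph{noon}.
\item $4L+2$ \emph{afternoon} slots. The $j$th has price $9L-j(1+\omega/2)$.
\item $L^2$ segments of $6L$ slots. Segment $\gamma$ starts with $2L$ slots that are dear if $d_\gamma=1$ and free otherwise. Next come $L$ pairs, each with one dear and one free slot, where the first slot of pair $\beta$ is dear exactly when $\tau_{\gamma\beta}=1$. The segment ends with $2L$ slots that are dear if $d_\gamma=-1$ and free otherwise.
\end{enumerate}
Any remaining slots are free and unused. All prices lie in $[0,c^{da}]$.

\emph{Step 2: services and supply.} There is one service $i$ for each $(\alpha,\gamma,\beta,k)$ with $k\in\{2,4,\ldots,2L\}$. Its window runs from the second slot of pair $\alpha$ in item 2 through the first slot of pair $\beta$ in segment $\gamma$. Its laxity is
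\[\ell_i=L^3-\alpha+3L(\gamma-1)+\beta+2L+k.\]
The number of dear slots in its window is
\[L^3-\alpha+\sigma_\alpha+3L(\gamma-1)+L(1+d_\gamma)+\beta-1+\tau_{\gamma\beta}.\]
Put $k'=k-\sigma_\alpha-\tau_{\gamma\beta}$ and $w=z(k')-Ld_\gamma$, so that $1\le w\le4L+1$. The \emph{reference schedule} $x_i^*$ skips all dear slots in the window, the morning slots $j\le k'$ with $\rho_j=0$, and the first $w$ afternoon slots. The last two groups contain $k'+L+1-Ld_\gamma$ slots, so exactly $\ell_i$ slots are skipped. The schedule does not depend on $s$.

Let $R_t=M\sum_ix_i^*(t)$, with two exceptions. In slot 1 we add an integer that encodes the early bits, and at noon we add a non-negative integer that encodes $d$. The supplier then knows exactly the early bits before noon, and everything from noon on. So the $x_i^*$ are run-time schedules, $J(M\VEC 1)=0$, and $\lambda$ is a price process for every choice of $s$.

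\emph{Step 3: the reference schedules attain $P_\lambda$.} By symmetry, $\E_d\omega=0$ and
\begin{equation}\label{eq:bias}
\frac L2\,\E_d[\omega d_\gamma]=\eta s_\gamma,\qquad\text{where }\eta=\frac1{2L}\E\Big|\sum_\gamma d_\gamma\Big|\in\Big[\frac16,\frac12\Big].
\end{equation}
The range of $\eta$ follows from \eqref{eq:bonami} and the Cauchy--Schwarz inequality.

Fix a service and the early bits, and put $\theta=9L-z(k')-\frac12$. Before noon, the slots of the window that $x_i^*$ skips have price at least $\theta$, and the others have price at most $\theta$. From noon on, the same holds with either $\theta_0$ or $\theta_1$ in place of $\theta$, where $\theta_0$ and $\theta_1$ are the prices of afternoon slots $w$ and $w+1$. By \eqref{eq:bias},
\[\E_d\theta_0=\theta+\tfrac12+\eta s_\gamma\ge\theta,\qquad\E_d\theta_1=\theta-\tfrac12+\eta s_\gamma\le\theta .\]

Suppose that another run-time schedule consumes $\zeta$ more than $x_i^*$ before noon, and so $\zeta$ less afterwards. The number $\zeta$ does not depend on $d$. The extra payment of this schedule is at least $\zeta(\theta-\theta_0)$, and also at least $\zeta(\theta-\theta_1)$. Using the first bound if $\zeta<0$ and the second if $\zeta\ge0$, we see that its expectation is non-negative. So $x_i^*$ attains $P_\lambda(i)$.

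Since slot 1 and noon are free, \eqref{eq:weak} becomes
\begin{equation}\label{eq:weak2}
J(\VEC n)\ge\ip{\VEC n-M\VEC 1}{P_\lambda}.
\end{equation}
The same argument applies to the process $\lambda^0$ obtained by replacing $\omega$ with 0. We take the all-or-nothing market with values $v=P_{\lambda^0}$. Lotteries with mean $\bar{\VEC n}$ have total utility at most $\ip{\bar{\VEC n}}{v}$. By \eqref{eq:weak2} for $\lambda^0$, their welfare is at most $M\ip{\VEC 1}{v}$. Serving each consumer with probability $1/2$ attains this value at zero cost, which proves the last sentence of the theorem.

\emph{Step 4: choosing the signs.} The processes $\lambda$ and $\lambda^0$ differ only in the afternoon. Since $\E_d\omega=0$,
\[\E_d\sum_t(\lambda_t-\lambda_t^0)x_i^*(t)=-\E_d\Big[\frac\omega2\sum_{j=w+1}^{4L+2}j\Big]=\frac14\E_d[\omega\,w(w+1)]=-\eta s_\gamma\big(z(k')+\tfrac12\big).\]
The last step uses \eqref{eq:bias} and the fact that $w(w+1)+Ld_\gamma(2z(k')+1)$ does not depend on $d$.

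Now fix $\xi\in\{\pm1\}^{\cS}$, and define
\[Z_\gamma=\sum_{\alpha,\beta,k}\xi_{\alpha\gamma\beta k}\big(z(k-\sigma_\alpha-\tau_{\gamma\beta})+\tfrac12\big).\]
This is a function of the early bits, so we may choose $s_\gamma$ with $-s_\gamma Z_\gamma=|Z_\gamma|$. Then \eqref{eq:weak2} gives
\begin{equation}\label{eq:gap}
J\big(M(\VEC 1+\xi)\big)-M\ip{\xi}{v}\ge M\ip{\xi}{P_\lambda-v}=M\eta\sum_\gamma\E|Z_\gamma| .
\end{equation}

\emph{Step 5: no allocation balances the groups.} For bits $\sigma,\tau$ we have the identity
\[z(k-\sigma-\tau)=z(k)-(\sigma+\tau)\rho_k+\sigma\tau(\rho_k-\rho_{k-1}).\]
So $Z_\gamma$ is a multilinear polynomial of degree 3. Since $k$ is even, each of the $2L^5$ monomials $\sigma_\alpha\tau_{\gamma\beta}\rho_j$ arises from exactly one service, and has coefficient $\pm1$ whatever $\xi$ is. When the bits are written in terms of fair signs, these coefficients become $\pm1/8$. Orthogonality gives $\E Z_\gamma^2\ge2L^5/64$, and \eqref{eq:bonami} gives $\E|Z_\gamma|\ge\sqrt2L^{5/2}/216$.

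There are $L^2$ groups, so \eqref{eq:lower} and \eqref{eq:gap} yield
\[\eps^*\ge\frac{ML^{9/2}}{1000}=\frac{Mc^{da}L^{7/2}}{9000}.\]
As $L\ge T^{1/3}/C$, the theorem follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:nested}}\label{app:nested}

For a price process $\lambda$, write $P_\lambda(W,\ell)$ for the value $P_\lambda$ of the service with window $W$ and laxity $\ell$, and set it to zero if $\ell\ge|W|$. Let $G(W,\ell)=P_\lambda(W,\ell)-P_\lambda(W,\ell+1)$ be the value of one more skip.

\begin{lemma}\label{lem:marginal}
If $W'\subseteq W$, then $0\le G(W',\ell)\le G(W,\ell)$.
\end{lemma}

\begin{proof}
We use the recursion of sequential stochastic assignment \cite{dlr}. Since prices are non-negative, we may allow at most $\ell$ skips instead of exactly $\ell$, because delivery can be stopped once the duration is reached.

Fix the deadline $b$. Consider the largest expected saving over slots $t,\ldots,b$, given $R_1,\ldots,R_t$, as a function of a real budget of skips. By backward induction, this function is concave and piecewise linear with integer breakpoints. Indeed, let $g_t(1)\ge g_t(2)\ge\cdots\ge0$ be its slopes, with $g_{b+1}=0$. Put $\bar g_t(k)=\E[g_{t+1}(k)\mid R_1,\ldots,R_t]$ and $\bar g_t(0)=\infty$. Optimizing the fraction of slot $t$ that is skipped inserts $\lambda_t$ into the sorted list $\bar g_t$, so
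\[g_t(k)=\max\big\{\bar g_t(k),\ \min\{\lambda_t,\bar g_t(k-1)\}\big\}.\]
We have $G([a,b],\ell)=\E g_a(\ell+1)$. Since $g_t\ge\bar g_t$, an earlier arrival cannot decrease it. Since the recursion is monotone, and a later deadline replaces $g_{b+1}=0$ by non-negative values, a later deadline cannot decrease it either.
\end{proof}

Consider one chain $W^1\supset\cdots\supset W^s$ of the menu, where $s\le T$, and put $G(W^{s+1},\cdot)=0$. Then
\[P_\lambda(W^j,\ell)=\sum_{j'=1}^s\sum_{k=0}^{T-1}\big[G(W^{j'},k)-G(W^{j'+1},k)\big]\,\ind_{\{j\le j'\}}\ind_{\{\ell\le k\}} .\]
By Lemma \ref{lem:marginal} the weights are non-negative, and they sum to $P_\lambda(W^1,0)=\E\sum_{t\in W^1}\lambda_t$.

Let $\cG$ be the set of the indicator products above for all chains, each taken to be zero outside its own chain. Then $|\cG|\le T^3$. Put $\Xi=\max_{g\in\cG}|\ip{\xi}{g}|$, where $\xi=\VEC n-\bar{\VEC n}$. Summing over the chains, we find that
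\begin{equation}\label{eq:uniform}
\ip{\xi}{P_\lambda}\le\nu\,\Xi\;\E\sum_t\lambda_t\qquad\text{for every price process }\lambda .
\end{equation}

Let $\Phi(W^j,\ell)$ list the Haar products $\psi_1(j)\psi_2(\ell+1)$, in a separate block of coordinates for each chain. Then $\|\Phi\|=\Lambda$. By \eqref{eq:haar}, each $g\in\cG$ has a coefficient vector of norm at most $\Lambda$. For any lotteries, Lemma \ref{lem:walk} therefore gives a rounding with $\E\Xi\le Cm\Lambda^{5/2}$.

Finally, let $V(\VEC n,\VEC y)$ be the minimal real-time cost in \eqref{eq:J} for a given $\VEC y$. For the portfolios in question we may truncate $\VEC R$ at $mN$ without changing $V$. The run-time schedules, and the price processes bounded by $c^{rt}$, form convex weakly compact subsets of $L^2$. Since $c^{rt}u^+=\max_{0\le\lambda\le c^{rt}}\lambda u$, the minimax theorem \cite{sion} gives
\[V(\VEC n,\VEC y)=\max_{0\le\lambda\le c^{rt}}\Big[\ip{\VEC n}{P_\lambda}-\E\sum_t\lambda_t(R_t+y_t)\Big].\]
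By \eqref{eq:uniform}, $V(\VEC n,\VEC y+\nu\Xi\VEC 1)\le V(\bar{\VEC n},\VEC y)$ for each outcome of the rounding. Hence $J(\VEC n)\le J(\bar{\VEC n})+c^{da}T\nu\Xi$. Taking expectations and applying Lemma \ref{lem:convexify}(a) completes the proof. \hfill$\square$

\end{document}
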